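# A One-Cut Proof for Minimum-Cost Flow with Dual Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yao, and Yin (2026) showed that cost-scaling $\varepsilon$-relaxation, started from a predicted dual with infinity norm error $\eta$, finds a minimum-cost flow in $O(n^3\log\min\{\eta,nC\})$ time. On 0/1 instances the bound is $O(mn\log\min\{\eta,nC\})$. We give a short, self-contained proof of this theorem. Its core is a pigeonhole argument that inspects one arc of one cut. This argument handles accurate predictions, inaccurate predictions, and every scaling phase at once. No earlier complexity result is used.

## 1 Introduction

Minimum-cost flow instances often come in families whose optimal dual solutions are similar. A solver can then start from a learned estimate of the dual. Such a solver is *consistent* if a good estimate makes it fast, and *robust* if no estimate makes it slower than the classical bound.

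Chen, Yao, and Yin (2026), henceforth CYY, proved both properties for the $\varepsilon$-relaxation algorithm of Bertsekas (1986). Their proof has four parts:

1. An existence lemma places some optimal dual in the box $[0,(n-1)C]^n$. This gives robustness.
2. A quantity $\beta(p)$, defined as a minimum over feasible flows of a maximum over unblocked paths, is bounded by the prediction error.
3. A second estimate of $\beta$ treats the later scaling phases.
4. The running time in terms of $\beta$ is quoted from Bertsekas and Tsitsiklis (1989, Chapter 5, Proposition 4.1).

Most of the work is in the quoted result, whose proof decomposes the difference of two flows into paths. This raises a question: *Can the running time be read directly from the difference between two price vectors?*

### 1.1 Our contributions

**A shorter proof.** We show that it can. Subtract a reference dual from the current prices. If some price has risen too far, the $n$ differences leave a wide gap. Flow conservation forces some arc across this gap to carry less flow than it does in the reference solution. Complementary slackness says that no such arc can span a wide gap.

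This is Lemma 1. It replaces the existence lemma, the quantity $\beta$, both estimates of $\beta$, and the path decomposition. What remains is the classical count of pushes, which we also prove in full. We obtain the main theorem of CYY (Theorem 2) and their bound without scaling (Theorem 1), for both general and 0/1 instances.

**The role of clipping.** CYY clip the prediction before they use it. Their bounds hold for every optimal dual when the error is measured after clipping. They also hold for the original error when the optimal dual lies in the box above. Outside the box, clipping can ruin an exact prediction (Appendix A). A one-line change to the preprocessing gives the bounds for the original error against every optimal dual, with the same proof (Remark 1).

### 1.2 Related work

**Minimum-cost flow algorithms.** The classical analyses of cost scaling are due to Bertsekas and Eckstein (1988) and Goldberg and Tarjan (1990). From them we take the idea of bounding prices by comparison with a feasible flow, which they carry out along a path. Fact 1, the node order, the counting in Lemma 2, and the final optimality argument also come from their work.

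The standard bound for one scaling phase does not by itself give the theorem of CYY. An error of $\eta$ only ensures complementary slackness up to $2\eta$, which leads to $\log(n\eta)$ phases in place of $\log\eta$.

**Gap arguments.** In push-relabel algorithms for maximum flow, an unused height defines a saturated cut. This is the basis of gap relabeling (Cherkassky 1979; Derigs and Meier 1989); see also Lemma 2 of Davies, Vassilvitskii, and Wang (2024). We apply this idea to the difference of two price vectors. CYY use a gap in a single optimal dual to prove their existence lemma.

**Algorithms with predictions.** Dinitz et al. (2021) introduced learned duals for matching. Sakaue and Oki (2022) obtained bounds linear in the infinity norm error for L-convex minimization, and later measured the error against the whole set of optima (Sakaue and Oki 2023). We know of no earlier proof of the logarithmic bound other than that of CYY. We do not revisit their learning guarantees or experiments.

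## 2 Preliminaries

### 2.1 Minimum-cost flow

**Problem formulation.** The network has $n$ nodes and $m$ directed edges, with no loops or parallel edges. Node $i$ has supply $s_i$. Edge $e$ has cost $a_e$ and must carry an amount $x_e\in[\ell_e,u_e]$. The instance is *0/1* if every such interval is $[0,1]$.

To treat both bounds alike, we represent each edge $e=(i,j)$ by two *arcs*, $e$ itself and its reverse $\bar e=(j,i)$, with
$$x_{\bar e}=-x_e,\qquad a_{\bar e}=-a_e,\qquad u_{\bar e}=-\ell_e .$$
A *flow* satisfies $x_e\le u_e$ on every arc. An arc is *residual* if $x_e<u_e$. The *surplus* of node $i$ is
$$g_i=s_i-\sum_{\text{arcs } e\text{ leaving }i}x_e ,$$
and $i$ is *active* if $g_i>0$. A flow is *feasible* if every surplus is zero. We seek a feasible flow that minimizes the sum of $a_ex_e$ over the edges.

**Assumption 1.** The instance has integer data and a feasible flow, and $C=\max_e|a_e|\ge1$. Arithmetic operations take unit time.

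The surpluses always sum to zero, so a flow with no active node is feasible.

**Duality.** Given prices $p\in\mathbb R^n$, the *reduced cost* of an arc $e=(i,j)$ is $r_e(p)=p_i-p_j-a_e$. The pair $(x,p)$ satisfies *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) if $r_e(p)\le\varepsilon$ on every residual arc.

We use two textbook optimality conditions (Ahuja, Magnanti, and Orlin 1993, Chapter 9):

- Any optimal flow $x^*$ and any optimal dual $p^*$ satisfy $0$-CS.
- A feasible flow is optimal if no simple cycle of residual arcs has negative cost.

Hence a feasible flow satisfying $\varepsilon$-CS with $\varepsilon<1/n$ is optimal. Indeed, the cost of a simple residual cycle is an integer, and it equals $-\sum_e r_e(p)\ge-n\varepsilon>-1$.

### 2.2 The $\varepsilon$-relaxation algorithm

An arc is *admissible* if it is residual and has positive reduced cost. Given starting prices $p$, the algorithm sets $x_e=u_e$ on edges with $r_e(p)>0$ and $x_e=\ell_e$ on all other edges. Thus no arc is admissible at first.

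A *visit* to node $i$ repeats the following while $i$ is active:

- **Push.** If an admissible arc $e$ leaves $i$, increase $x_e$ by $\min\{g_i,u_e-x_e\}$. The push is *saturating* if it makes $x_e=u_e$.
- **Raise.** Otherwise, increase $p_i$ by $\varepsilon$.

The algorithm stops when no node is active.

CYY leave the order of visits to the literature, and we use the usual sweep order. The nodes are kept in a list, and a raised node moves to the front. Each *pass* visits all nodes in the order they had when the pass began. On 0/1 instances the order does not matter, and we simply take nodes from a queue of active nodes.

When costs and prices are multiples of $\varepsilon$, as they are in every call made by Algorithm 2 below, an admissible arc has reduced cost exactly $\varepsilon$. A run of consecutive raises then amounts to one price update in the pseudocode of CYY.

**Fact 1.** *The algorithm maintains $\varepsilon$-CS. An arc becomes admissible only when its tail is raised. Just after a node is raised, no admissible arc enters it.*

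*Proof.* A push along $e$ can make only $\bar e$ newly residual, and $r_{\bar e}=-r_e<0$. A raise of $i$ takes the reduced costs of residual arcs leaving $i$ from at most $0$ to at most $\varepsilon$. It takes those of residual arcs entering $i$ from at most $\varepsilon$ to at most $0$. ∎

## 3 Analysis of $\varepsilon$-Relaxation with a Dual Prediction

**Notations.** The preprocessing of CYY *clips* the prediction:
$$\hat p\leftarrow\min\{\hat p-\min_i\hat p_i,\ (n-1)C\}.$$
From now on $\hat p$ denotes the clipped vector. Fix any optimal dual $p^*$, and let
$$\eta=\|\hat p-p^*\|_\infty,\qquad L=\min\{\eta,nC\}.$$

Call a price vector $p$ **$\delta$-close** if there are a feasible flow $y$ and prices $q$ such that
$$(y,q)\text{ satisfies }\delta\text{-CS}\qquad\text{and}\qquad\|p-q\|_\infty\le n\delta .$$
This property persists when $\delta$ increases. It describes every starting point we need.

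**Fact 2.**

*(a) The vector $\hat p$ is $(L/n)$-close.*

*(b) The prices returned by $\varepsilon$-relaxation are $\varepsilon$-close.*

*(c) If each price and each edge cost changes by at most $\gamma$, a $\delta$-close vector becomes $(\delta+\gamma)$-close.*

*Proof.* For (a), take $(y,q)=(x^*,p^*)$ if $L=\eta$. Otherwise take $(x^*,0)$, which satisfies $C$-CS, and note that $\|\hat p\|_\infty\le nC$. For (b), take the returned pair. For (c), keep the same pair. ∎

### 3.1 Warm start without scaling

> **Algorithm 1** (CYY). Clip $\hat p$, then run $\varepsilon$-relaxation from $\hat p$.

The next two lemmas hold for arbitrary real costs and prices.

**Lemma 1.** *From a $\delta$-close start, $\varepsilon$-relaxation raises each node at most $n(1+3\delta/\varepsilon)$ times.*

*Proof.* Let $(y,q)$ witness closeness, and let $(x,p)$ be the current pair. Put $h=p-q$ and $\Delta=\varepsilon+\delta$. Initially $|h_i|\le n\delta$ for all $i$. A node is still active just after it is raised, so it suffices to show that every active node $v$ has $h_v\le n\delta+n\Delta$.

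Suppose not. Split $(n\delta,\ n\delta+n\Delta]$ into $n$ intervals of length $\Delta$. There are only $n-1$ nodes other than $v$, so one of these intervals, say $(\theta,\theta+\Delta]$, contains no $h_i$. Let $S=\{i:h_i>\theta+\Delta\}$. Then $v\in S$.

Every node of $S$ has been raised, so it has been active. A push never makes the sender's surplus negative, so $g_i\ge0$ throughout $S$. Since $y$ is feasible and arcs inside $S$ cancel in pairs,
$$0<\sum_{i\in S}g_i=\sum_{e\text{ leaving }S}(y_e-x_e).$$
Hence some arc $e=(i,j)$ leaving $S$ has $x_e<y_e$. Then $e$ is residual for $x$ and $\bar e$ is residual for $y$, which gives
$$h_i-h_j=r_e(p)+r_{\bar e}(q)\le\varepsilon+\delta=\Delta .$$
But $h_i>\theta+\Delta$ and $h_j\le\theta$, a contradiction. ∎

**Lemma 2.** *Let $R\ge n$. As long as no node has been raised more than $R$ times, the time spent is $O(n^2R)$. On 0/1 instances it is $O(mR)$.*

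*Proof.* At each raise of $i$, record the admissible arcs leaving $i$. Push along the first recorded arc, and discard it once it is no longer admissible. By Fact 1, no admissible arc is missed. A raise of $i$ records at most $\deg(i)$ arcs, and each saturating push uses one up. So raises, discards, and saturating pushes take $O(mR)$ time in total. On a 0/1 instance all flows are integral, so every push is saturating and we are done.

In general, Fact 1 shows that admissible arcs always point forward in the node list. A pass with no raise therefore moves surplus only to nodes it has yet to visit, and leaves no node active. So there are at most $nR+1$ passes. A nonsaturating push ends a visit, so each pass adds $O(n)$ time. Finally, $m\le n^2$. ∎

**Theorem 1** (CYY, Theorem 1). *For $0<\varepsilon\le1$, Algorithm 1 takes*
$$O\big(\min\{n^3+n^2\eta/\varepsilon,\ n^3C/\varepsilon\}\big)$$
*time, and $O(\min\{mn+m\eta/\varepsilon,\ mnC/\varepsilon\})$ time on 0/1 instances. Its output is optimal if $\varepsilon<1/n$.*

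*Proof.* By Fact 2(a) and Lemma 1, Lemma 2 applies with $R=n+3L/\varepsilon$. Optimality follows from Section 2.1. ∎

### 3.2 Warm start with cost scaling

Fix a constant integer $c\ge2$.

> **Algorithm 2** (CYY).
> 1. Clip $\hat p$.
> 2. Set $T=\lfloor\log_c\max\{L,c\}\rfloor$.
> 3. Set $p^{(T)}=\lfloor(n+1)\hat p/c^T\rfloor$.
> 4. For $t=T-1,\dots,0$, run $\varepsilon$-relaxation with $\varepsilon=1$, costs $\lfloor(n+1)a/c^t\rfloor$, and starting prices $c\,p^{(t+1)}$. Call the resulting prices $p^{(t)}$.
> 5. Return the last flow computed.

CYY set $T=\lfloor\log_c\eta\rfloor$. Line 2 makes two boundary cases explicit. At least one phase must run. Also, $\eta$ is capped at $nC$, which has no effect when $p^*$ lies in the box used in their proof.

**Theorem 2** (CYY, Theorem 2). *Algorithm 2 returns an optimal flow in*
$$O\big(n^3\log(2+\min\{\|\hat p-p^*\|_\infty,\ nC\})\big)$$
*time. On 0/1 instances the factor $n^3$ can be replaced by $mn$.*

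*Proof.* Let $\varepsilon_t=c^t/(n+1)$ and $\pi^{(t)}=\varepsilon_tp^{(t)}$. Multiply the costs and prices of phase $t$ by $\varepsilon_t$. The phase then becomes a run of $\varepsilon_t$-relaxation from $\pi^{(t+1)}$ to $\pi^{(t)}$, on costs within $\varepsilon_t$ of $a$.

Each $\pi^{(t)}$, once computed, is $3c\,\varepsilon_t$-close for the true costs $a$. For $t<T$ this follows from Fact 2(b,c). For $t=T$ it follows from Fact 2(a,c), because
$$L/n<c^{T+1}/n\le2c\,\varepsilon_T\qquad\text{and}\qquad\|\pi^{(T)}-\hat p\|_\infty\le\varepsilon_T .$$

Since $\varepsilon_{t+1}=c\,\varepsilon_t$, Fact 2(c) shows that phase $t$ starts $(3c^2+1)\varepsilon_t$-close for its own costs. By Lemma 1 it raises each node at most $(9c^2+4)n$ times. By Lemma 2 it takes $O(n^3)$ time, or $O(mn)$ time on 0/1 instances.

There are $T=O(\log(2+L))$ phases. The last one uses exactly the costs $a$ and has $\varepsilon_0<1/n$, so its flow is optimal. ∎

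**Remark 1 (error before clipping).** Let $z$ be the unclipped prediction and let $\eta_0=\|z-p^*\|_\infty$.

Suppose $\max_i p^*_i-\min_i p^*_i\le(n-1)C$, as holds for the dual in the proof of CYY. Then $p^*-\min_ip^*_i$ is an optimal dual in $[0,(n-1)C]^n$. It lies within $2\eta_0$ of $z-\min_iz_i$, and truncation at $(n-1)C$ cannot increase this distance. Applying the theorems to this dual gives their bounds with $\eta_0$ in place of $\eta$.

For an unrestricted $p^*$, replace clipping by the following rule: use $\hat p=z$ if $\eta_0\le nC$, and $\hat p=0$ otherwise. Fact 2(a) then holds with $L=\min\{\eta_0,nC\}$, by the same two witnesses. Our proofs use nothing else about $\hat p$, so both theorems hold with $\eta_0$ for every optimal dual.

**Remark 2 (unknown error).** As CYY observe, $T$ can be guessed. Try $T=1,2,\dots$, with $\hat p=z$ while $c^T<nC$ and $\hat p=0$ afterwards. Abandon a trial if its first phase raises some node more than $(9c^2+4)n$ times.

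By Lemma 2, a failed trial obeys the time bound for one phase. By the proof of Theorem 2, a trial succeeds at the latest when $c^T\ge\min\{\eta_0,nC\}$. The analysis of the later phases does not depend on how $T$ was chosen. This gives the bounds of Theorem 2 in terms of the distance from $z$ to the nearest optimal dual, without knowledge of that distance.

## 4 Conclusion

A phase of $\varepsilon$-relaxation tolerates a slackness violation of $O(\varepsilon)$ on each arc together with a price error of $O(n\varepsilon)$ at each node, and one cut proves this. Consistency uses the second tolerance, scaling uses the first, and robustness uses both. The factor $n$ between the two explains why $\log\eta$ phases suffice. It would be interesting to see whether the same argument shortens the analysis of warm starts for convex-cost flows.

## Appendix A: Clipping Can Ruin an Exact Prediction

This example shows why Remark 1 has two cases. It is not used in the proofs above.

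Take four nodes with supplies $(1,0,-1,0)$. Add an edge $(1,2)$ of cost $0$ and an edge $(1,3)$ of cost $C$, both with flow bounds $[0,2]$. The vector $z=(4C,4C,3C,0)$ satisfies $0$-CS with the unique feasible flow, so it is an exact prediction. Clipping turns it into $(3C,3C,3C,0)$.

Run Algorithm 2 with any $T\ge1$. Consider the first phase in the units of the proof of Theorem 2, with $\varepsilon=\varepsilon_{T-1}$. Nodes 1, 2, and 3 start at the same price. The unit of surplus moves back and forth between nodes 1 and 2 until $p_1$ has risen by more than $C-\varepsilon$. The node holding this unit always has a residual arc to the other. By $\varepsilon$-CS, $\max\{p_1,p_2\}$ therefore grows by at most $\varepsilon$ between consecutive pushes.

The total time is thus $\Omega(T+C/c^T)=\Omega(\log C)$, although $n=4$ and $\eta_0=0$. So, with clipping, no bound in terms of $n$ and $\eta_0$ alone can hold for every optimal dual.
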